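\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Characterizations of Two-Point Distributions and Regular Polygons by an Unspecified Random Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find all non-degenerate solutions of $\varepsilon X\eqd T_1X_1+\dots+T_NX_N$, where $\varepsilon$ is a Bernoulli variable with any parameter in $(0,1)$, the random number $N\ge1$ is not identically $1$, and the $T_j$ are arbitrary random invertible matrices. Every such solution takes just two values $\pm v$. No symmetry or moments are assumed. We also study bounded non-degenerate solutions of $\xi X\eqd a_1X_1+\dots+a_nX_n$, with $n\ge2$ positive coefficients and an unspecified real multiplier $\xi$ taking finitely many values. On the line, fewer than $n$ non-zero values of $\xi$ force a symmetric two-point law, and this bound is sharp. In $\R^d$, the solutions not carried by a line through the origin are the uniform laws on the vertices of centered affinely regular polygons with an odd number of sides. They occur only for $n=2$, $a_1=a_2$.
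\end{abstract}

\section{Characterization by a coin of unknown bias}\label{sec1}

Throughout, $X_1,X_2,\dots$ are independent copies of $X$, and all multipliers and coefficients are independent of $X,X_1,X_2,\dots$. Klebanov \cite{K} showed that a symmetric non-degenerate $X$ satisfying $\varepsilon X\eqd\frac12(X_1+X_2)$, where $\varepsilon$ is a fair coin with values $0$ and $1$, has a two-point distribution. He gave a similar characterization by the relation $\varepsilon_nX\eqd X_1+\dots+X_n$, where $\varepsilon_n$ is distributed as the absolute value of a sum of $n$ independent symmetric signs. In both results the multiplier and the coefficients are fitted to the answer. We ask what can be concluded when they are not given. Do other coins and other forms characterize other laws?

We show that for a coin they do not, even with random invertible matrix coefficients (Theorem \ref{th1}). For bounded $X$, positive coefficients and a multiplier with finitely many values, we show that a bound on the \emph{number} of these values suffices on the line (Theorem \ref{th3}), and we find all solutions that are not one-dimensional (Theorem \ref{th5}).

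The closest earlier result with an unspecified multiplier that we know is due to Misiewicz, Oleszkiewicz and Urbanik \cite[Theorem 6]{MOU}: if $X$ is non-degenerate, has an atom, and \emph{every} form $aX_1+bX_2$ is distributed as a random multiple of $X$, then $X$ is symmetric and takes two values. Here only one form is available. Characterizations by prescribed forms with random coefficients are treated in \cite{KH} and, more recently, in \cite{BR,F}. Without the coin, equation (\ref{coin}) below is the fixed-point equation of the smoothing transform. For scalar coefficients, under mild conditions, its solutions are shifted scale mixtures of stable laws \cite{AM,IM}. The coin changes the answer completely.

The method of \cite{K} compares the unknown characteristic function with a known family of solutions. With unspecified coefficients there is no such family, so we count atoms instead. We write $\mu(x)=\p[X=x]$ and use the elementary inequality
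\begin{equation}\label{CD}
|F+F'|\ge|F|+|F'|-1
\end{equation}
for finite non-empty sets $F,F'\subset\R^d$.

\begin{thm}\label{th1}
Let $X$ be a non-degenerate random vector in $\R^d$, and let $\p[\varepsilon=1]=1-\p[\varepsilon=0]=p\in(0,1)$. Let $T=(T_1,\dots,T_N)$ be a random finite sequence of invertible $d\times d$ matrices, with $N\ge1$ and $\p[N\ge2]>0$. Then
\begin{equation}\label{coin}
\varepsilon X\ \eqd\ T_1X_1+\dots+T_NX_N
\end{equation}
if and only if the following three conditions are satisfied.
\begin{itemize}
\item[(a)] $X$ takes only two values, $v$ and $-v$.
\item[(b)] Almost surely $N\le2$ and $T_jv=\sigma_jv/N$ with signs $\sigma_j=\pm1$.
\item[(c)] With $\theta$ defined by $\E X=\theta v$,
\[
\E[1-\theta^2\sigma_1\sigma_2;\,N=2]=2(1-p),\qquad
\theta\,\E\Bigl[\frac1N\sum_{j=1}^N\sigma_j\Bigr]=\theta p .
\]
\end{itemize}
In particular, for non-random $T$ the relation (\ref{coin}) forces $N=2$, $p=\frac12$, $T_jv=\pm v/2$ and $\mu(v)=\mu(-v)=\frac12$.
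\end{thm}

\begin{proof}
Denote the right-hand side of (\ref{coin}) by $L$. Under (a) and (b), both $L$ and $\varepsilon X$ take values in $\{0,\pm v\}$. Condition (c) says that they have the same mass at $0$ and the same mean, so it is equivalent to (\ref{coin}). For non-random $T$ we have $(\sigma_1+\sigma_2)/2\ne p$, whence $\theta=0$ and $p=\frac12$. It remains to deduce (a) and (b) from (\ref{coin}).

\emph{Step 1: the atoms decay exponentially.}
For a family $\mathcal B$ of Borel sets put $\tau(\mathcal B)=\inf_{B\in\mathcal B}\p[X\notin B]$. Suppose that $\mathcal B$ is invariant under translations and, almost surely, under $T_1^{-1}$. Conditioning on everything except $X_1$ gives $\p[L\notin B]\ge\tau(\mathcal B)$ for $B\in\mathcal B$. Hence
\begin{equation}\label{tau}
\tau(\mathcal B)\le p\,\p[X\notin B]\qquad\text{whenever } 0\in B\in\mathcal B .
\end{equation}
Let $\tau_k$ correspond to the family of sets with at most $k$ points. Adjoining $0$ to such a set, we get $\tau_{k+1}\le p\tau_k$, so $\tau_k\le p^k$. Thus $X$ is discrete and its $(k+1)$-th largest atom has mass at most $p^k$. Let $S$ be the set of atoms, and put
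\[
S_0=S\cup\{0\},\qquad S(t)=\{x:\mu(x)\ge e^{-t}\},\qquad K(t)=|S(t)| .
\]
We have shown that
\begin{equation}\label{upper}
K(t)\le1+t/\log(1/p),\qquad t\ge0 .
\end{equation}

Since $L\in S_0$ almost surely, for almost every $T$ the map $(x_j)\mapsto\sum T_jx_j$ sends $S^N$ into $S_0$. Being affine, this map is determined by its values on a finite subset of $S^N$ depending only on $N$. So there are only countably many such maps. After discarding a null set of values of $T$, each map that occurs has positive probability.

Call an affine map a \emph{move} if it has the form $g(x)=T_jx+\sum_{i\ne j}T_ix_i$, with one of the remaining values of $T$ and with fixed $x_i\in S$. A move is injective and sends $S$ into $S_0$. Since $\p[L=z]=p\mu(z)$ for $z\ne0$, each move has a finite constant $\kappa>0$ such that
\begin{equation}\label{move}
\mu(g(x))\ge e^{-\kappa}\mu(x)\qquad\text{if } x\in S,\ g(x)\ne0 .
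\end{equation}
Fixing a value of $T$ with $N\ge2$, we obtain moves $h_y(x)=Ax+A'y+c$, $y\in S$, with $A,A'$ invertible.

In Steps 2--4 we assume that $S$ is infinite and reach a contradiction.

\emph{Step 2: reduction to a line.}
Take distinct $y_1,y_2,y_3\in S$ and put $u=A'(y_2-y_1)$, $u'=A'(y_3-y_1)$. Applying (\ref{move}) to the three moves $h_{y_i}$, with a common $\kappa$, we find
\[
K(t+\kappa)\ge|AS(t)+\{0,u,u'\}|-1 .
\]
By (\ref{CD}) this is at least $K(t)+1$ when $K(t)\ge1$. Therefore, for some $t_0$,
\begin{equation}\label{lower}
K(t_0+j\kappa)\ge j,\qquad j=1,2,\dots
\end{equation}
Suppose that $u,u'$ are linearly independent over $\mathbb Q$. If a finite set $F$ meets $k$ cosets of $\Z u$ and $k'$ cosets of $\Z u'$, then $|F|\le kk'$, while $|F+\{0,u\}|\ge|F|+k$ and $|F+\{0,u'\}|\ge|F|+k'$. Consequently
\[
K(t+\kappa)-K(t)\ge\sqrt{K(t)}-1\to\infty,
\]
contrary to (\ref{upper}). So any three points of $S$ are collinear, and $S$ lies on a line.

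Since $\p[L=0]>0$, some move $g$ sends some $x\in S$ to $0$. It sends two other points of $S$ to distinct points of $S$, and it preserves collinearity. Hence the line passes through the origin. Each $T_j$ preserves this line, because $T_j(S-S)\subset S_0-S_0$. We may therefore assume that $d=1$ in Steps 3 and 4.

\emph{Step 3: all coefficients equal $\pm1$.}
Suppose that a move $g$ has slope $a$ with $|a|\ne1$. We use the standard construction of a free semigroup of affine maps. Choose $r\ge1$ such that $\lambda=Aa^r$ satisfies $|\lambda|\notin[\frac12,2]$. The maps $G_i=h_{y_i}\circ g^r$, $i=1,2$, have slope $\lambda$ and different constant terms. No non-zero polynomial with coefficients $0,\pm1$ vanishes at $\lambda$. So the $2^\ell$ words of length $\ell$ in $G_1,G_2$ take $2^\ell$ different values at every point.

Each word consists of $q=\ell(r+1)$ moves. Call $x\in S$ good for a word if none of its $q$ successive images is $0$. By injectivity, at most $q$ points are not good for a given word. By (\ref{lower}) there are $2q$ atoms of mass at least $e^{-t_0-2q\kappa}$, and by averaging one of them is good for at least half of the words. By (\ref{move}), its images under these words are at least $2^{\ell-1}$ different atoms of mass at least $e^{-C\ell}$, with $C$ independent of $\ell$. For large $\ell$ this contradicts (\ref{upper}).

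\emph{Step 4: the coefficients $\pm1$ are also impossible.}
The maps $h_{y_1}\circ h_{y_1}$ and $h_{y_2}\circ h_{y_1}$ are now different translations, so one of them is a translation by some $\delta\ne0$. Iterate it from $x\in S$. An intermediate image can be $0$ only if $x$ belongs to one of two fixed cosets of $\Z\delta$. Thus either $S$ contains an infinite arithmetic progression, or $S$ is an infinite subset of these two cosets. In both cases $S$ is unbounded.

If $S\subset(0,\infty)$, a move of slope $-1$ would send large atoms outside $S_0$. So all $T_j=1$ and $L>0$ almost surely, which is false. The case $S\subset(-\infty,0)$ is excluded in the same way. Hence there are atoms $x'\le0\le x''$. Let $\mathcal B$ consist of the closed intervals of length $H$, where $H$ is so large that $\tau(\mathcal B)<\min(\mu(x'),\mu(x''))$. Every interval which nearly attains $\tau(\mathcal B)$ contains $x'$ and $x''$, and therefore $0$. By (\ref{tau}), $\tau(\mathcal B)\le p\tau(\mathcal B)$, that is, $\tau(\mathcal B)=0$. Then $S$ has diameter at most $H$, a contradiction.

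\emph{Step 5: the finite case.}
We now know that $2\le|S|<\infty$. By (\ref{CD}),
\[
N(|S|-1)+1\le|T_1S+\dots+T_NS|\le|S_0|\le|S|+1 .
\]
Whenever $N\ge2$, this forces $N=2$, $|S|=2$, $0\notin S$ and $T_1S+T_2S=S_0$. A sum of two two-point sets has three points only if their differences agree up to sign, and then it is an arithmetic progression with that difference. So $S=\{v,2v\}$ or $S=\{-v,v\}$. In the first case $T_jv=\pm v$, and the center of $T_1S+T_2S$ is $0$ or $\pm3v$, whereas the center of $S_0$ is $v$. Hence $S=\{-v,v\}$ and $T_j(2v)=\pm v$. Finally, when $N=1$ we have $T_1v\in S_0\setminus\{0\}=\{\pm v\}$. This proves (a) and (b).
\end{proof}

Random signs do allow non-symmetric solutions. If $\sigma$ is a symmetric sign, the form $\frac12(X_1+\sigma X_2)$ satisfies (c) with $p=\frac12$ and any $\theta$.

One may also allow $N=0$, with probability $p_0$ say. If $p_0<1-p$, conditioning on $N\ge1$ gives (\ref{coin}) with $p/(1-p_0)$ in place of $p$. If $p_0\ge1-p$, we can remove the mass $1-p$ at the origin from both sides and obtain an ordinary fixed-point equation of a smoothing transform. Thus Theorem \ref{th1} covers the range in which the coin cannot be absorbed in this way.

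\section{Characterization by the number of values of the multiplier}\label{sec2}

We now replace the coin by an arbitrary real variable $\xi$ with a finite set of values $M$, and consider the relation
\begin{equation}\label{die}
\xi X\ \eqd\ a_1X_1+\dots+a_nX_n,\qquad n\ge2,\quad a_j>0,\quad \sum a_j=1 .
\end{equation}
The last condition is only a normalization of $\xi$. Denote the right-hand side by $Y$, the support of $X$ by $S$, and put $\eta_m=\p[\xi=m]$. Let $X$ be bounded and non-degenerate, real or vector-valued. The support of $Y$ is
\begin{equation}\label{supp}
W=a_1S+\dots+a_nS=\bigcup_{m\in M}mS .
\end{equation}
The sets $W$ and $S$ have the same convex hull, so $\max_{m\in M}|m|=1$. Comparison of variances excludes $\xi\equiv1$. Hence $\E\xi<1$, and $\E\xi\,\E X=\E X$ gives
\begin{equation}\label{mean}
\E X=0 .
\end{equation}
We denote by $D$ the set of all sums $\sum_{j\in I}a_j$, $I\subset\{1,\dots,n\}$.

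\begin{thm}\label{th2}
If $\xi$ takes finitely many values, then every bounded solution $X$ of (\ref{die}) in $\R^d$ takes finitely many values.
\end{thm}

\begin{proof}
Passing to coordinates, we may assume that $X$ is real and non-degenerate. Let $l=\min S$ and $r=\max S$. We first show that both are atoms. Put
\[
\varphi(s)=\E e^{-s(r-X)}\cdot\E e^{-s(X-l)},\qquad s\ge0 .
\]
The same expression for $Y$ equals $\prod\varphi(a_js)$. If $-1\in M$, then $l=-r$ by (\ref{supp}). So restricting the expectations for $\xi X$ to the event $\xi=1$, or to $\xi=-1$, gives
\[
\prod_j\varphi(a_js)\ge\eta^2\varphi(s),\qquad \eta=\max(\eta_1,\eta_{-1})>0 .
\]
Thus the increasing function $\chi=-\log\varphi+\frac{2}{n-1}\log\eta$ satisfies
\begin{equation}\label{chi}
\chi(s)\ge\sum_j\chi(a_js) .
\end{equation}
Suppose that $\chi(s_0)>0$ for some $s_0>0$. Then $\chi(s)\ge cs$ on $[s_0,s_0/\min a_j]$ for some $c>0$. By (\ref{chi}) and induction, each time dividing the right end of the interval by $\max a_j$, this inequality extends to all $s\ge s_0$. But $\chi(s)=o(s)$, because $l,r\in S$. Hence $\chi\le0$, and $\mu(l)\mu(r)=\lim_{s\to\infty}\varphi(s)>0$.

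Suppose now that $S$ is infinite. Let $u$ be the largest absolute value of an accumulation point of $S$, and let $U$ be the set of accumulation points of absolute value $u$. By (\ref{supp}), all accumulation points of $W$ lie in $[-u,u]$. For $x\in U$, both $a_1x+(1-a_1)r$ and $a_1x+(1-a_1)l$ are such points. So $x=r$ if $x\ge0$, and $x=l$ if $x\le0$. In particular $u>0$, $\mu(x)>0$ and $\p[Y=x]=\mu(x)^n$.

Put $\nu_x=\p[0<|X-x|\le h]$. The sets $mS$ with $|m|<1$ do not accumulate at $\pm u$. Therefore, for sufficiently small $h>0$ and all $x\in U$,
\[
\p[0<|Y-x|\le h]=\eta_1\nu_x+\eta_{-1}\nu_{-x},
\]
where $\nu_{-x}=0$ if $-x\notin U$. Fix such an $h$, and choose $x\in U$ with the largest ratio $\rho=\nu_x/\mu(x)$. Then $\rho>0$. The right-hand side is at most
\[
\rho\bigl(\eta_1\mu(x)+\eta_{-1}\mu(-x)\bigr)\le\rho\,\p[\xi X=x]=\rho\mu(x)^n .
\]
The left-hand side is at least $n\mu(x)^{n-1}\nu_x=n\rho\mu(x)^n$, as we see by letting exactly one $X_j$ differ from $x$. This is impossible for $n\ge2$.
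\end{proof}

In the next result neither the values of $\xi$ nor their probabilities are given. We write $e_1,e_2,\dots$ for independent symmetric signs.

\begin{thm}\label{th3}
Let $X$ be a bounded non-degenerate real random variable, and let $\xi$ take fewer than $n$ non-zero values. Then (\ref{die}) is satisfied if and only if $X\eqd ce_1$ for some $c>0$ and $|\xi|\eqd|a_1e_1+\dots+a_ne_n|$.
\end{thm}

\begin{proof}
For $X\eqd ce_1$ both sides of (\ref{die}) are symmetric, so (\ref{die}) is equivalent to the stated condition on $|\xi|$. We must show that no other $X$ is possible. By Theorem \ref{th2} the set $S$ is finite, and by (\ref{mean}) its ends satisfy $l<0<r$.

Suppose that $|S|\ge3$. Let $r'$ be the second largest and $l'$ the second smallest point of $S$. Then $\rho=\max(r'/r,\,l'/l)\in[0,1)$. Replacing $X$ by $-X$ if necessary, assume that $\rho=r'/r$. The $n$ points
\[
r-(a_1+\dots+a_j)(r-r'),\qquad j=0,\dots,n-1,
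\]
belong to $W\cap(\rho r,r]$. For non-zero $m\in M$ the largest point of $mS$ lies in $(0,r]$, and the next one is at most $\rho$ times as large. So $mS$ has at most one point in $(\rho r,r]$, and $0\cdot S$ has none. By (\ref{supp}), $\xi$ takes at least $n$ non-zero values, contrary to the assumption.

Thus, after multiplying $X$ by a constant, $S=\{1,-s\}$ with $0<s\le1$. If $s=1$, then (\ref{mean}) finishes the proof. Suppose that $s<1$. Then
\[
W=M\cup(-sM)=\{1-(1+s)b:\ b\in D\}\subset[-s,1] .
\]
In particular $1\in M$ and $|D|\le2n-1$. Put $a=\min a_j$. We claim that
\begin{equation}\label{gap}
D\cap(a,2a)=\emptyset .
\end{equation}
Indeed, an element $a'$ of this intersection would be a single coefficient. Start from the four sums $0,a,a',a+a'$ and add the other coefficients one at a time. The current set $F$ of sums begins with $0,a$ and contains $a'$, so it is not an arithmetic progression. Hence $|F\cup(F+a_j)|\ge|F|+2$. This would give $|D|\ge2n$, and (\ref{gap}) follows.

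Put $\delta=(1+s)a$. The two largest points of $W$ are $1$ and $1-\delta$, and the two smallest are $-s$ and $-s+\delta$.

If $-s\notin M$, the values $1$ and $-s$ of $\xi X$ arise only when $\xi=1$. Then $\mu(1)^{n-1}=\eta_1=\mu(-s)^{n-1}$, contrary to (\ref{mean}). So $-s\in M$. It follows that $n\ge3$, and that $s^2\in W$, whence $s^2\le1-\delta$.

Next, $1-\delta\notin M$, since otherwise $-s+s\delta\in W$. Hence $1-\delta\in-sM$ and $1-\delta\le s^2$. We conclude that $\delta=1-s^2$, that is, $a=1-s$. Since $a\le1/n\le1/3$, we have $s\ge2/3$.

Finally consider the point $-s+\delta$. If it belongs to $M$, then $W$ contains $s^2-s\delta=1-(1+s)\delta$, so $(1+s)a\in D$. If it belongs to $-sM$, then $1-\delta/s\in M\subset W$, so $a/s\in D$. Both conclusions contradict (\ref{gap}).
\end{proof}

A sum $\sum a_je_j$ takes at least $n+1$ values. So a bounded non-degenerate solution requires at least $\lceil n/2\rceil$ non-zero values of $\xi$, and the multiplier $\varepsilon_n$ of \cite{K} has the least possible number.

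The bound on the number of values is sharp for every $n\ge2$. Let $X=0$ with probability $z$, and let $X$ be a symmetric sign otherwise. Put $Z=X_1+\dots+X_n$. For small $z>0$ we have $\p[Z=0]\ge z$. This is clear for even $n$, and for odd $n$ the ratio $\p[Z=0]/z$ tends to $n2^{1-n}\binom{n-1}{(n-1)/2}>1$ as $z\to0$. Hence $Z\eqd\zeta X$, where $\p[\zeta=j]=\p[|Z|=j]/(1-z)$ for $j=1,\dots,n$, and $\zeta=0$ otherwise.

The Gaussian law, with constant $\xi$, shows that boundedness cannot simply be omitted. Neither can positivity of the coefficients. If $X$ takes the values $2,-1$ with probabilities $\frac13,\frac23$, then $X_1+X_2-2X_3\eqd\zeta X$, where $\zeta$ takes the values $3,-3,0$ with probabilities $\frac29,\frac49,\frac13$.

\section{Characterization under conditions on the multiplier alone}\label{sec3}

For equal coefficients, boundedness of $X$ can be replaced by two numerical conditions on the multiplier. Both are necessary for a bounded non-degenerate solution to exist, and both hold for $\varepsilon_n$. So the next result contains Theorem 1.2 of \cite{K}, without the symmetry assumption.

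We use Landau's theorem (see \cite[Chapter II, \S5]{W}): if $\beta=\sup\{s:\E|X|^s<\infty\}$ is positive and finite, then $s\mapsto\E|X|^s$ has no analytic continuation to a neighborhood of $\beta$. The study of identically distributed forms through singularities of such transforms goes back to Linnik (see \cite{KLR}).

\begin{thm}\label{th4}
Let $n\ge2$, and let $\zeta$ take finitely many values, with $\E\zeta^2=n$ and $\max|\zeta|=n$. Then every real solution of
\begin{equation}\label{sum}
\zeta X\ \eqd\ X_1+\dots+X_n
\end{equation}
is bounded. If, moreover, $\zeta$ takes fewer than $n$ non-zero values, then a non-degenerate $X$ satisfies (\ref{sum}) if and only if $X\eqd ce_1$ for some $c>0$ and $|\zeta|\eqd|e_1+\dots+e_n|$.
\end{thm}

\begin{proof}
By Theorem \ref{th3}, only boundedness needs proof. Put $Z=X_1+\dots+X_n$ and $G(x)=\p[|X|>x]$. Then
\[
nG(2x)\bigl(1-G(x/n)\bigr)^{n-1}\le\p[|Z|>x]\le G(x/n) .
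\]
So $G(2x)\le\frac23G(x/n)$ for large $x$, and $\beta>0$.

Suppose that $\beta<\infty$, and put $g(s)=\E[|\zeta|^s;\,\zeta\ne0]$. For $0<\operatorname{Re}s<\beta$,
\[
(g(s)-n)\,\E|X|^s=R(s),\qquad R(s)=\E\Bigl[|Z|^s-\sum_j|X_j|^s\Bigr].
\]
Let $\gamma=\min(1,\beta/2)$. For $\sigma=\operatorname{Re}s>\gamma$ the integrand in $R(s)$ has absolute value at most
\[
C\sum_{i\ne j}|X_i|^{\sigma-\gamma}|X_j|^\gamma,
\]
with $C$ locally bounded in $s$. This follows from the mean value inequality when the largest $|X_j|$ exceeds $2n$ times the second largest, and from the triangle inequality otherwise. Hence $R$ is analytic for $\gamma<\operatorname{Re}s<\beta+\gamma$, and Landau's theorem gives $g(\beta)=n$.

The function $g$ is convex on the real axis and $g(0)\le1<n=g(2)$. So $2$ is the only positive zero of $g-n$, and it is simple. Thus $\beta=2$. Now $\E X$ exists, and it vanishes because $\E\zeta\le\sqrt n<n$. Therefore $R(2)=n(n-1)(\E X)^2=0$, and the singularity of $R/(g-n)$ at $2$ is removable. This contradicts Landau's theorem.

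So all moments $m_k=\E X^k$ are finite, and $m_1=0$. For even $k\ge4$,
\begin{equation}\label{mom}
(\E\zeta^k-n)\,m_k=\sum\frac{k!}{k_1!\cdots k_n!}\,m_{k_1}\cdots m_{k_n},
\end{equation}
where the sum is over $k_1+\dots+k_n=k$ with all $k_j\le k-2$. Put $b=\frac12\p[|\zeta|=n]$. Choose an even $k_0\ge2$ such that $\E\zeta^k-n\ge bn^k$ for all even $k>k_0$. Then choose $H$ such that $m_k\le bH^k$ for $k=2,4,\dots,k_0$.

Let $k>k_0$ be even, and suppose that this bound holds for the smaller positive even indices. By the Cauchy--Schwarz inequality and $m_1=0$, we have $|m_j|\le bH^j$ for $1\le j\le k-2$. Each term in (\ref{mom}) has at least two positive indices, so the right-hand side is at most $b^2H^kn^k$. Hence $m_k\le bH^k$. By induction this holds for all even $k\ge2$, and $|X|\le H$ almost surely.
\end{proof}

\section{Characterization of regular polygons}\label{sec4}

For random vectors no bound on the number of values of $\xi$ is needed, and new laws appear. The trigonometric identity that produces them is the one behind the equation $X_1X_2\eqd X_1+X_2$, which Kemperman and Skibinsky \cite{KS} solved for laws with all moments. The point of the next theorem is that there are no other solutions. Odd regular polygons also arise in Pinchasi's theorem \cite{P} on the number of directions of pairwise sums of plane vectors, under a general position hypothesis. The Fourier treatment of midpoint polygons used below is classical (see \cite{S}).

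\begin{thm}\label{th5}
Let $X$ be a bounded random vector in $\R^d$ which is not concentrated on a line through the origin, and let $\xi$ take finitely many real values. Then (\ref{die}) is satisfied if and only if $n=2$, $a_1=a_2=\frac12$ and
\[
X\eqd u\cos\frac{2\pi J}{k}+v\sin\frac{2\pi J}{k},\qquad \xi\eqd\cos\frac{2\pi J}{k},
\]
where $k\ge3$ is odd, $J$ is uniform on $\Z/k\Z$, and $u,v\in\R^d$ are linearly independent.
\end{thm}

\begin{proof}
The points $q_j=u\cos(2\pi j/k)+v\sin(2\pi j/k)$ satisfy
\[
\tfrac12(q_{j+\ell}+q_{j-\ell})=\cos(2\pi\ell/k)\,q_j .
\]
For odd $k$ the map $(j,\ell)\mapsto(j+\ell,j-\ell)$ is a bijection of $(\Z/k\Z)^2$. This proves sufficiency. No two of the $q_j$ are proportional, so for this $X$ the variable $\xi$ is a function of $\xi X$, and no other law of $\xi$ is possible.

Conversely, assume (\ref{die}). By Theorem \ref{th2} the support $S$ is finite. We may suppose that it spans $\R^d$, where $d\ge2$. By (\ref{mean}) the origin is an interior point of the polytope $P=\operatorname{conv}S$. Put $\|x\|=\min\{t\ge0:x\in tP\}$. By (\ref{supp}), $mP\subset P$ for all $m\in M$.

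\emph{Step 1: counting points on the edges.}
Let $Q$ consist of the points of $S$ lying on the closed edges of $P$. They divide the edges into segments, which we call links. The interior of a link $[x,y]$ contains the $|D|-2$ points $x+b(y-x)$, $b\in D\setminus\{0,1\}$. These belong to $W$ and not to $S$.

Write such a point as $w=mz$ with $m\in M$, $z\in S$. We have $\|w\|=1$, so $m\ne0$. If $m>0$, then $m\|z\|=1$ forces $m=1$ and $w\in S$, which is false. So $m<0$. For $m_0=\min M$ the point $m_0z=(m_0/m)w$ lies in $P$, whence $m=m_0$. Moreover $z\in Q$. Otherwise $z$ would lie in the relative interior of a face $F$ of dimension at least $2$ (possibly $P$ itself), and the edge containing $w$ would contain all of $m_0F$.

Thus all these points lie in $m_0Q$, and
\[
(\text{number of links})\cdot(|D|-2)\le|Q| .
\]
Every point of $Q$ is an end of at least two links, and every vertex of $P$ is an end of at least $d$ links. So there are at least $|Q|$ links, and more than $|Q|$ if $d\ge3$. Since $|D|\ge n+1$, it follows that $d=2$ and $|D|=3$. The latter means that $n=2$ and $a_1=a_2=\frac12$. It also follows that the set of midpoints of the links is exactly $m_0Q$.

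\emph{Step 2: the shape of $Q$.}
Enumerate $Q$ cyclically along the boundary of $P$ as $q_j$, $j\in\Z/k\Z$. Multiplication by $m_0$ preserves the cyclic order of rays in the plane. Hence, for a fixed $h$,
\[
q_j+q_{j+1}=2m_0q_{j+h}\qquad\text{for all } j .
\]
Write $q_j=\sum_\nu c_\nu\omega^{j\nu}$, where $\omega=e^{2\pi i/k}$ and $c_\nu\in\mathbb C^2$. If $c_\nu\ne0$, then
\begin{equation}\label{four}
1+\omega^\nu=2m_0\omega^{h\nu} .
\end{equation}
So $|\cos(\pi\nu/k)|=|m_0|$, which determines $\nu$ modulo $k$ up to sign. Therefore $q_j=u\cos(2\pi j\nu/k)+v\sin(2\pi j\nu/k)$ with real vectors $u,v$ and $0\le\nu\le k/2$. Since $Q$ spans the plane, $0<\nu<k/2$ and $u,v$ are linearly independent.

The $k$ points $q_j$ are distinct, so they are the vertices of a linear image of the regular $k$-gon. As $q_0$ and $q_1$ are neighbors, $\nu=1$. Now (\ref{four}) and $m_0<0$ give $\omega^h=-e^{\pi i/k}$. Raising this to the power $k$, we see that $k$ is odd.

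\emph{Step 3: there are no other atoms.}
Suppose that $S\setminus Q$ contains a non-zero point, and choose $z\in S\setminus Q$ with the largest value of $\rho=\|z\|\in(0,1)$. For suitable adjacent vertices $q,q'$ we have $z=\alpha q+\alpha'q'$, where $\alpha\ge0$, $\alpha'>0$ and $\alpha+\alpha'=\rho$. The point
\[
w=\tfrac12(q+z)=\tfrac12\bigl((1+\alpha)q+\alpha'q'\bigr)\in W
\]
has $\|w\|=(1+\rho)/2>\rho$. But $m(S\setminus Q)\subset\rho P$ for every $m\in M$, so $w$ is a multiple of a point of $Q$. The lines joining the origin to the points of $Q$ meet the cone spanned by $q,q'$ only along the rays of $q$, $q'$ and $q+q'$. Since $0<\alpha'<1+\alpha$, the point $w$ is on none of these rays. This contradiction shows that $S\subset Q\cup\{0\}$.

No two points of $Q$ are opposite. Hence $\mu(0)^2=\p[Y=0]=\p[\xi X=0]\ge\mu(0)$, and $\mu(0)=0$. Finally, for each vertex $q$,
\[
\mu(q)^2=\p[Y=q]=\p[\xi X=q]=\eta_1\mu(q) .
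\]
So all vertices have the same mass.
\end{proof}

We have not classified the bounded solutions on the line when $\xi$ takes $n$ or more non-zero values. They include the projections of the polygons above and the three-point laws of Section \ref{sec2}, but not only these. For example, if $X$ is uniform on $\{\pm1,\pm(\sqrt2-1)\}$, then $X_1+X_2\eqd\zeta X$, where $\zeta$ takes the values $0,\sqrt2,2$ with probabilities $\frac14,\frac12,\frac14$.

\end{document}
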